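# Linear Expansions and Confidence Intervals for Neural Networks Trained by Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear datamodels and jackknife error bars both treat the prediction of a trained neural network (NN) as a sum of contributions from individual examples. We prove that this is valid for finite networks trained by gradient descent (GD), with a training horizon $\tau$ that may grow with the sample size $n$. For sufficiently wide networks, the non-additive part of a prediction is $\tilde O(B\sqrt{N/n})$ times its standard deviation. Here $N/n\le\tau/n$ is the largest leverage of an example, and $B$ is bounded for realizable targets and always $O(\sqrt N)$. This rate is optimal up to logarithms. The threshold for additivity is therefore $N\asymp n$ when $B$ is bounded, and $N\asymp\sqrt n$ for arbitrary targets. As applications, we obtain a central limit theorem, the consistency of the jackknife and of the infinitesimal jackknife, and the accuracy of linear datamodels on random subsets of any fixed proportion up to one half. For two-layer NNs the bounds are dimension-free and start at width $\tilde O(\tau^2)$. For NNs of any fixed depth, polynomial width suffices.

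## 1 Introduction

The prediction of a trained NN depends on its training set through a long non-convex computation. In experiments, this dependence is nonetheless close to additive. Ilyas et al. [14] retrained networks on random subsets of a dataset and found that the prediction is well fitted by a linear function of the subset indicator, which they call a *datamodel*. The same property underlies resampling and influence-based error bars for NNs [1, 23]. This raises two questions. When does training produce an additive prediction, and how long can it run before additivity is lost?

One line of work takes the regularity of training as a hypothesis. Saunshi et al. [21] identify the error of a linear datamodel with the Fourier mass above degree one and relate it to noise stability. Gunn [10] predicts the effect of deleting a small set of examples, assuming that the Taylor coefficients in the data weights decay. A second line proves expansions for convex estimators [2, 8, 13, 20, 22], which are applied to NNs through the infinite-width kernel limit [12]. Central limit theorems in the width, such as [6], concern the initialization rather than the sample.

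For finite networks, the stability approach [15, 19, 26] shows that a wide NN has a weakly convex risk, so that one example has a small effect on GD. This bounds the variance of a prediction. Additivity needs more: the effect of an example must be almost independent of the other examples, with an error that is small *relative to that effect*.

**Contributions.**

- We prove a non-asymptotic linear expansion of the last GD iterate at a given test input. It needs no explicit regularization, no lower bound on kernel eigenvalues, and no hypothesis on the random trajectory. The main step compares the empirical and population influence functions at the scale of the leverage.
- We deduce asymptotic normality, valid confidence intervals from one backward pass through training, and a bound on the fraction of variance that a linear datamodel leaves unexplained.
- We show that the leading term of the expansion has the optimal dependence on the sample size, the leverage and the target complexity, up to logarithms.

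## 2 Problem Formulation

Let $\mathcal X$ be a subset of the unit ball of $\mathbb R^d$. The sample $S=(z_1,\dots,z_n)$, with $z_i=(x_i,y_i)$, is i.i.d. from a distribution $P$ on $\mathcal X\times[-1,1]$. Its empirical measure is $P_n$, and $f^*(x)=\mathbb E[y\mid x]$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm. The symbol $\lesssim$ hides universal constants.

The initialization is held fixed, and $W\in\mathbb R^p$ is the displacement from it. We subtract the initial output, so the model satisfies $f(0;x)=0$. The activation satisfies $|\sigma(0)|,|\sigma'|,|\sigma''|,|\sigma'''|\le1$, as sigmoid and softplus do.

**Two-layer NNs.** For arbitrary initial weights $w_j^0$ and fixed signs $o_j$,
$$f(W;x)=\frac1{\sqrt m}\sum_{j=1}^m o_j\big[\sigma(\langle w_j^0+w_j,x\rangle)-\sigma(\langle w_j^0,x\rangle)\big].$$

**Deep NNs.** Let $h^0=\sqrt m\,x$ and $h^l=\sigma(V^lh^{l-1}/\sqrt m)\in\mathbb R^m$ for $l=1,\dots,H$, where $V^l=V_0^l+W^l$. The model is $c_H\langle o,h^H\rangle/\sqrt m$ minus its value at $W=0$. The normalizing constant $c_H$ depends only on $H$.

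**Definition 1 (Gradient descent).** Fix $\eta\le1/2$ and $T$ with $\tau=\eta T\ge1$, and a test input $x_0\in\mathcal X$. For a nonnegative measure $\mu$ of mass at most one, let $\mathcal L_\mu(W)=\frac12\int(f(W;x)-y)^2d\mu$ and
$$W_0^\mu=0,\qquad W^\mu_{t+1}=W^\mu_t-\eta\nabla\mathcal L_\mu(W^\mu_t),\qquad F(\mu)=f(W_T^\mu;x_0).$$

**Definition 2 (Influence function).** Put $r_t^\mu(z)=f(W_t^\mu;x)-y$ and $g_t^\mu(x)=\nabla f(W_t^\mu;x)$. Define backward vectors by
$$a_T^\mu=g_T^\mu(x_0),\qquad a_t^\mu=\big(I-\eta\nabla^2\mathcal L_\mu(W_t^\mu)\big)a^\mu_{t+1}.$$
With $k_t^\mu(x)=\langle g_t^\mu(x),a_{t+1}^\mu\rangle$, the influence function is
$$\psi^\mu(z)=-\sum_{t<T}\eta\,r_t^\mu(z)\,k_t^\mu(x).$$

This is the usual derivative of unrolled training (see, e.g., [11]). By the chain rule,
$$\frac{d}{d\alpha}F(\mu+\alpha\delta_z)=\psi^{\mu+\alpha\delta_z}(z).\tag{1}$$

**Target of Analysis.** Let $F_S=F(P_n)$, $\psi=\psi^P$ and $s^2=\operatorname{Var}\psi(z)$. We write
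$$F_S-\mathbb EF_S=\frac1n\sum_{i=1}^n\big(\psi(z_i)-\mathbb E\psi\big)+\mathrm{Rem}_S\tag{2}$$
and aim to show that $\mathrm{Rem}_S$ is much smaller than $s/\sqrt n$.

**Assumption 1 (Model).** On $\{|W|\le2\sqrt\tau\}$, each $f(\cdot;x)$ is twice continuously differentiable, with $|\nabla f|\le1$ and $\|\nabla^2f\|_{\rm op}\le\varepsilon$.

**Assumption 2 (Label noise).** $\operatorname{Var}(y\mid x)\ge\sigma_0^2>0$ almost surely.

Two-layer NNs satisfy Assumption 1 with $\varepsilon=m^{-1/2}$. Proposition 4 covers deep NNs.

Let $\phi(x)=\nabla f(0;x)$, $\Sigma=\mathbb E[\phi\phi^\top]$ and $\Sigma_\tau=\Sigma+\tau^{-1}I$. Define
$$N=1\vee\sup_{x\in\mathcal X}\phi(x)^\top\Sigma_\tau^{-1}\phi(x),\qquad N_0=\phi(x_0)^\top\Sigma\Sigma_\tau^{-2}\phi(x_0).$$
Thus $N/n$ is the largest leverage, and $N_0/n$ is the scale of the noise variance at $x_0$. We always have $N_0\le N\le\tau$, and we suppose $N_0>0$. We abbreviate
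$$\theta=\varepsilon\tau,\qquad\Gamma=N/N_0,\qquad\ell=\log(enT\Gamma).$$

Finally, let $\bar f_t=f(W_t^P;\cdot)$ be the population run. The *target complexity* $B$ is the smallest number $B\ge1$ such that, for all $t\le T$,
$$\sup_x|\bar f_t(x)|\le B,\qquad\|\bar f_t-f^*\|_P\le B\big((1+\eta t)^{-1/2}+N^{-1/2}\big).\tag{3}$$
All of these quantities are deterministic.

## 3 Main Results

### 3.1 Linear Expansion of the Prediction

Set $n_*=n$ for two-layer NNs, and $n_*=N_0$ for any other model. The following theorem is proved in Appendix B.

**Theorem 1 (Linear expansion).** *There are universal constants $c,C>0$ with the following property. Suppose that Assumptions 1 and 2 hold, that $\theta\le c\,\ell^{-2}\Gamma^{-1/2}$, and that*
$$\rho_n:=\frac{C\ell^4B}{\sigma_0}\Big(\sqrt{\frac Nn}+\frac{\theta N}{\sqrt{n_*}}\Big)\le1.$$
*Then $s^2\ge\sigma_0^2N_0/4$ and $\mathbb E[\mathrm{Rem}_S^2]\le\rho_n^2\,s^2/n$.*

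**Proposition 2 (Target complexity).** *Suppose that Assumption 1 holds and $\theta\le c$. Then $B\le8\sqrt N$. Moreover, every $W^*$ with $|W^*|\le\sqrt\tau$ satisfies*
$$B\lesssim1+|W^*|+\sqrt\tau\,\|f(W^*;\cdot)-f^*\|_P.$$

Substituting $\theta=\tau/\sqrt m$ in Theorem 1 gives the next statement.

**Corollary 3 (Two-layer NNs).** *Suppose that Assumption 2 holds and $m\ge c^{-2}\ell^4\Gamma\tau^2$. Then the conclusion of Theorem 1 holds with*
$$\rho_n=\frac{C\ell^4B}{\sigma_0}\sqrt{\frac Nn}\Big(1+\tau\sqrt{\frac Nm}\Big),$$
*provided that this is at most one.*

**Proposition 4 (Deep NNs).** *Let $m\ge4\tau$ and $\|V_0^l\|_{\rm op}\le3\sqrt m$ for all $l$. Let $o$ consist of independent uniform signs, independent of the $V_0^l$. With probability at least $1-1/m$, Assumption 1 holds with $\varepsilon=C_H\sqrt{d\tau\log(m)/m}$, where $C_H$ depends only on $H$.*

The norm condition holds with high probability for standard Gaussian entries when $m\ge d$.

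**Interpretation of the Results.** Take $\sigma_0$ constant and ignore logarithms. At sufficient width, the prediction is additive once $B^2N\ll n$. If the target is realized within bounded distance of the initialization, this reads $N\ll n$, which covers every horizon $\tau\ll n$. Longer horizons are allowed when the spectrum of $\Sigma$ keeps $N$ small. For an arbitrary target, $N\ll\sqrt n$ suffices.

Now let $B$ and $\Gamma$ be bounded. A two-layer NN needs $m\gg\tau^2(1+N^2/n)$. At the horizon $\tau=\sqrt n$, with $T$ polynomial in $n$, width $n\log^9n$ already gives $\rho_n\to0$. At that width, Taylor's formula only bounds the distance to the tangent model by $\theta$, an inverse power of $\log n$. The fluctuations that we describe are polynomially small, so this approximation cannot be used to derive them. A deep NN needs $m\gg d\tau^3N$.

**Comparison with the Existing Work.** Vanishing leverage is Huber's condition for the asymptotic normality of least squares [13]. For series least squares, Belloni et al. [2] obtain a remainder of the same shape as our first term: the square root of the leverage, times a factor reflecting the approximation error. Theorem 1 reaches this rate for the last iterate of a non-convex training procedure. The stability results [15, 19, 26] treat finite networks but give no expansion.

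### 3.2 Confidence Intervals and Linear Datamodels

Let $\hat s$ be the empirical standard deviation, normalized by $n$, of either of the families
$$\hat\psi_i=\psi^{P_n}(z_i)\qquad\text{or}\qquad\hat\psi_i=n\big(F(P_n)-F(P_n-\tfrac1n\delta_{z_i})\big).$$
The first is the infinitesimal jackknife, which takes one backward pass through training. The second is the jackknife. Let $d_W$ be the 1-Wasserstein distance and let $Z$ be standard normal.

**Theorem 5 (Normality and coverage).** *Under the conditions of Theorem 1,*
$$d_W\Big(\frac{\sqrt n(F_S-\mathbb EF_S)}s,\,Z\Big)+\mathbb E\Big|\frac{\hat s}s-1\Big|\lesssim\sqrt\Gamma\rho_n,$$
$$\sup_{q>0}\Big|\Pr\Big(|F_S-\mathbb EF_S|\le\frac{q\hat s}{\sqrt n}\Big)-\Pr(|Z|\le q)\Big|\lesssim\big(\sqrt\Gamma\rho_n\big)^{1/2}.$$

**Remark 1.** The interval covers the expected prediction $\mathbb EF_S$. It covers $f^*(x_0)$ only when the bias is also negligible.

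**Corollary 6 (Linear datamodels).** *Let $J$ be a uniform $k$-subset of $\{1,\dots,n\}$, independent of $S$, with $k\le n/2$. Suppose that the conditions of Theorem 1 hold at sample size $k$, with $\rho_k\le1/5$. Then*
$$\mathbb E_S\min_{\beta}\mathbb E_J\Big(F_{S_J}-\beta_0-\sum_{i\in J}\beta_i\Big)^2\le4\rho_k^2\;\mathbb E_S\operatorname{Var}_J(F_{S_J}).$$

**Comparison with the Existing Work.** Normality and consistency of the infinitesimal jackknife are known for random forests [25]. Dombry and Duchamps [8] prove a functional central limit theorem for kernel gradient flow and boosting. Huang et al. [12] construct intervals for NNs through a regularized kernel limit. To our knowledge, Theorem 5 is the first such guarantee that is non-asymptotic in the width, the horizon and the sample size for a GD-trained NN. Corollary 6 derives the accuracy of datamodels from the training algorithm, with no noise stability hypothesis [21]. The sharp rates for influence functions in [20] concern logistic regression with $o(\sqrt n)$ removed examples, whereas here half of the data or more is removed.

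### 3.3 Optimality

A statistic is *additive* if it has the form $\sum_iu_i(z_i)$ with square-integrable $u_i$.

**Theorem 7 (Lower bound).** *Let $\tau\ge8$, $n\ge16\tau$ and $1\le b\le\sqrt\tau$. There is an instance with $\varepsilon=0$, $\sigma_0=1/2$, $N\asymp N_0\asymp\tau$ and $B\le2b$ such that every additive statistic $U$ satisfies*
$$\mathbb E(F_S-U)^2\gtrsim\min\Big\{1,\frac{b^2N}n\Big\}\operatorname{Var}(F_S).$$

Thus the term $B\sqrt{N/n}$ cannot be improved. With $b=1$, additivity fails at $N\asymp n$. With $b=\sqrt\tau$, it fails at $N\asymp\sqrt n$. The instance is a linear model, so the theorem does not address the optimality of the width requirements.

## 4 Main Idea of the Proof

*Reduction to the influence function.* By (1) and the Efron–Stein inequality, it suffices to show that $\psi^\nu(z_i)$ is close to $\psi(z_i)$, where $\nu$ is the empirical measure with the weight of $z_i$ reduced. We first compare $P$ with the sample that omits $z_i$, and then restore $z_i$. Both steps use one deterministic comparison of forward and backward trajectories.

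*The choice of norm.* Weak convexity makes each linearized GD step almost nonexpansive, but the Euclidean norm does not detect leverage. We therefore work in the norm defined by $\Sigma_\tau$. In this norm, every Hessian that occurs is a small perturbation of $\Sigma$, and a forcing term is amplified by only a logarithmic factor over the whole run.

*The residual at a fresh input.* A norm bound on the parameters controls this residual only up to $N/\sqrt n$, which would stop at $N\ll\sqrt n$. To go further, we propagate the error with the *empirical* covariance. This matrix does not involve the labels, so the label noise cancels conditionally on the inputs. The remaining error is controlled by the decay in (3).

## 5 Conclusion

The prediction of a sufficiently wide GD-trained NN is additive in its data when $B^2N\ll n$, and this condition is sharp up to logarithms over the models of Assumption 1. In this range linear datamodels are accurate, and jackknife intervals are valid at test inputs with bounded $\Gamma$.

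Our analysis treats full-batch GD with the squared loss. Stochastic gradients and classification losses remain open. So do widths below $\tau^2$, where the weak convexity bound no longer keeps the backward vectors bounded.

---

# Appendix

Throughout Appendices A and B, $\theta\le c$ with $c$ sufficiently small. In particular $\varepsilon\le c$.

## A Proofs of Deterministic Bounds

### A.1 Trajectories and Geometry

The first lemma uses the descent and weak convexity argument of [19]. As in [26], smoothness is established along the trajectory by induction.

**Lemma A.1.** *For every $\mu$ of mass at most one and every $t\le T$, the norm $\|r_t^\mu\|_\mu$ is nonincreasing in $t$ and at most one. Moreover $|W_t^\mu|\le\sqrt\tau$, $|a_t^\mu|\le3$ and $|\psi^\mu|\le6\tau^{3/2}$.*

*Proof.* Writing $r=f-y$ and $g=\nabla f$, we have
$$\nabla^2\mathcal L_\mu=\int(gg^\top+r\nabla^2f)\,d\mu.\tag{4}$$
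Suppose that the claims on $r$ and $W$ hold up to time $t$. The next step has length at most $1/2$. Along it, $|W|\le2\sqrt\tau$ and $\|r\|_\mu\le3/2$, so the Hessian is at most $2I$. The risk therefore drops by at least $\frac\eta2|\nabla\mathcal L_\mu(W_t)|^2$. By Cauchy–Schwarz,
$$|W_{t+1}|^2\le\tau\sum_{j\le t}\eta|\nabla\mathcal L_\mu(W_j)|^2\le2\tau\mathcal L_\mu(0)\le\tau,$$
which closes the induction.

At the iterates, (4) has spectrum in $[-\varepsilon,2]$. Hence $|a_t|\le(1+\eta\varepsilon)^T\le3$. The bound on $\psi^\mu$ follows from $|r_t|\le2\sqrt\tau$. ∎

We use the regularized norms familiar from kernel regression [4]:
$$|v|_\pm=|\Sigma_\tau^{\pm1/2}v|,\qquad[\![M]\!]=\|\Sigma_\tau^{-1/2}M\Sigma_\tau^{-1/2}\|_{\rm op}.$$
The two vector norms are dual. They satisfy $|v|\le\sqrt\tau|v|_+$ and $|v|_-\le\sqrt\tau|v|$.

Let $\Sigma_\mu=\int\phi\phi^\top d\mu$. Call $\mu$ *good* if its mass is at most one and $[\![\Sigma_\mu-\Sigma]\!]\le1/(16\ell)$. In particular, $P$ is good. Define the convex set
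$$\mathcal K=\{W:|W|\le\sqrt\tau,\ |W|_+\le4\}.$$

**Lemma A.2.** *Let $\mu$ be good. Then $W_t^\mu\in\mathcal K$ for all $t\le T$. For $W,W'\in\mathcal K$ and $g=\nabla f(W;\cdot)$, the following hold.*

*(a) $|g-\phi|_-\le\theta$ and $|g|_-\le2\sqrt N$.*

*(b) $\|\langle g,v\rangle\|_\mu\le2|v|_+$ for all vectors $v$, and $|\int ug\,d\mu|_-\le2\|u\|_\mu$ for all functions $u$.*

*(c) $\|f(W';\cdot)-f(W;\cdot)\|_\mu\le2|W'-W|_+$ and $\sup_x|f(W';x)-f(W;x)|\le2\sqrt N|W'-W|_+$.*

*(d) $\|f(W;\cdot)-y\|_\mu\le9$ and $[\![\nabla^2\mathcal L_\mu(W)-\Sigma_\mu]\!]\lesssim\theta$.*

*Proof.* At an iterate $W$, we have $\|f(W;\cdot)\|_\mu\le2$ and $|f(W;x)-\langle\phi(x),W\rangle|\le\theta/2$. Thus $W^\top\Sigma_\mu W\le9$, and $|W|_+^2\le9+|W|_+^2/16+1$. This gives $W\in\mathcal K$.

Part (a) follows from $|g-\phi|\le\varepsilon\sqrt\tau$. For (b), we have $\|\langle g,v\rangle\|_\mu\le(\sqrt{17/16}+\theta)|v|_+$, and the second inequality follows by duality. Integrating (a) and (b) along a segment gives (c). Applying (c) with $W'=0$ gives the first claim of (d). Finally, (4) gives
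$$u^\top(\nabla^2\mathcal L_\mu-\Sigma_\mu)v=\int\Big(\langle g-\phi,u\rangle\langle g,v\rangle+\langle\phi,u\rangle\langle g-\phi,v\rangle+r\,u^\top\nabla^2f\,v\Big)d\mu.$$
Each of the three terms is $O(\theta|u|_+|v|_+)$. ∎

For $0\preceq M\preceq I$ and $0\le j\le T$, checking each eigenvalue gives
$$\|(M+\tau^{-1}I)(I-\eta M)^j\|_{\rm op}\le\frac4{1+\eta j}.\tag{5}$$
We also have $\sum_{j=0}^T\eta/(1+\eta j)\le\ell$.

**Lemma A.3 (Linear recursions).** *Let $v_{t+1}=(I-\eta H_t)v_t+\eta b_t$ for $t<T$, where $[\![H_t-\Sigma]\!]\le1/(8\ell)$. Then*
$$\sum_{t\le T}\eta|v_t|_+\le8\ell\Big(|v_0|_-+\sum_{t<T}\eta|b_t|_-\Big).$$
*If $v_0=0$, then also $\max_t|v_t|_+\le8\ell\max_t|b_t|_-$.*

*Proof.* Treat $(\Sigma-H_t)v_t$ as an additional forcing term. By (5),
$$|v_t|_+\le\frac{4|v_0|_-}{1+\eta t}+\sum_{j<t}\frac{4\eta}{1+\eta(t-1-j)}\Big(|b_j|_-+\frac{|v_j|_+}{8\ell}\Big).$$
Sum over $t$, or take the maximum. In either case, the terms containing $|v_j|_+$ contribute at most half of the left side. ∎

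By Lemma A.2(d) and $\theta\le c\ell^{-2}$, this lemma applies to the Hessians of a good measure on $\mathcal K$, and to their averages. Applying it backward in time gives, for good $\mu$,
$$\sum_{t\le T}\eta|a_t^\mu|_+\lesssim\ell\sqrt N.\tag{6}$$

### A.2 Comparison of Two Runs

Let $\mu$ and $\mu'$ be good. Unprimed quantities refer to $\mu$ and primed ones to $\mu'$. Write $Q_t(x)=\nabla^2f(W_t;x)$ and $\Delta_t=W_t'-W_t$. Set
$$D=\max_t|\Delta_t|_+,\qquad\mathcal A=\sum_{t<T}\eta|a_{t+1}'-a_{t+1}|_+,$$
$$\xi_t=\Big|\int(k_tg_t+r_tQ_ta_{t+1})\,d(\mu'-\mu)\Big|_-,\qquad\omega_t=\sqrt\tau\,\Big|\int r_t(Q_t'-Q_t)a_{t+1}\,d\mu'\Big|.$$

**Lemma A.4.** *We have*
$$D\lesssim\ell\max_t\Big|\int r_tg_t\,d(\mu'-\mu)\Big|_-,\qquad\mathcal A\lesssim\ell\sum_t\eta(\xi_t+\omega_t)+\ell^2\theta\sqrt N D,\tag{7}$$
$$\sum_t\eta\|k_t'-k_t\|_P\lesssim\mathcal A+\ell\theta\sqrt ND,\qquad\sum_t\eta\sup_x|k_t'-k_t|\lesssim\sqrt N\mathcal A+\ell\theta\sqrt ND.\tag{8}$$
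*For every model, $\sum_t\eta\omega_t\lesssim\ell\theta\sqrt N$. For two-layer NNs, with $j$ indexing neurons,*
$$\omega_t\lesssim\varepsilon\sqrt\tau\Big(\sum_jD_j^2|a_{t+1,j}|^2\Big)^{1/2},\qquad D_j=\theta D+\sum_{u<T}\eta\Big|\int r_ug_{u,j}\,d(\mu'-\mu)\Big|.\tag{9}$$

*Proof.* Let $\tilde H_t$ be the average of $\nabla^2\mathcal L_{\mu'}$ over the segment from $W_t$ to $W_t'$. Then
$$\Delta_{t+1}=(I-\eta\tilde H_t)\Delta_t-\eta\int r_tg_t\,d(\mu'-\mu),\tag{10}$$
and Lemma A.3 bounds $D$.

The difference $a_t'-a_t$ satisfies the backward recursion with Hessians $\nabla^2\mathcal L_{\mu'}(W_t')$. Since $|g_t'-g_t|_-\le\theta D$, its terminal value has $|\cdot|_-$ norm at most $\theta D$. Up to sign, its forcing term is the integral defining $\xi_t$ plus
$$\int\Big[(g_t'-g_t)k_t+g_t'\langle g_t'-g_t,a_{t+1}\rangle+(r_t'-r_t)Q_t'a_{t+1}+r_t(Q_t'-Q_t)a_{t+1}\Big]d\mu'.$$
By Lemma A.2, each of the first three terms has $|\cdot|_-$ norm at most $2\theta D|a_{t+1}|_+$. The fourth has norm at most $\omega_t$. Lemma A.3 and (6) now bound $\mathcal A$.

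For (8), write
$$k_t'-k_t=\langle g_t',a_{t+1}'-a_{t+1}\rangle+\langle g_t'-g_t,a_{t+1}\rangle$$
and use Lemma A.2(a), (b) and (6). The general bound on $\omega_t$ follows from $\omega_t\lesssim\varepsilon\sqrt\tau|a_{t+1}|\le\theta|a_{t+1}|_+$.

For a two-layer NN, $|g_{t,j}'|\le\varepsilon$ and $|g_{t,j}'-g_{t,j}|\le\varepsilon|\Delta_{t,j}|$. Subtracting the two updates of neuron $j$ gives
$$|\Delta_{t+1,j}|\le(1+9\eta\varepsilon)|\Delta_{t,j}|+2\eta\varepsilon D+\eta\Big|\int r_tg_{t,j}\,d(\mu'-\mu)\Big|.$$
Hence $|\Delta_{t,j}|\lesssim D_j$. The matrix $Q_t'-Q_t$ is block diagonal, and its $j$-th block has norm at most $\varepsilon|\Delta_{t,j}|$. This proves (9). ∎

### A.3 The Population Run

From now on, a bar denotes the run on $P$.

**Lemma A.5.** *Under the conditions of Theorem 1,*
$$\sum_t\eta\|\bar k_t\|_P\lesssim\ell\sqrt{N_0},\qquad s\ge\frac{\sigma_0\sqrt{N_0}}2,\qquad\sup_z|\psi(z)|\lesssim\ell BN.$$

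*Proof.* Let $a_t^0=(I-\eta\Sigma)^{T-t}\phi(x_0)$ and $k_t^0=\langle\phi,a_{t+1}^0\rangle$. By (5),
$$\sum_t\eta|a_t^0|_+\lesssim\ell\sqrt N,\qquad\sum_t\eta\|k_t^0\|_P\lesssim\ell\sqrt{N_0}.$$
For $\lambda\in[0,1]$ we have $\sum_{j<T}\eta(1-\eta\lambda)^j\ge(\lambda+\tau^{-1})^{-1}$. Hence $\|\sum_t\eta k_t^0\|_P\ge\sqrt{N_0}$.

The difference $\bar a_t-a_t^0$ satisfies the population backward recursion with an added forcing term. In the norm $|\cdot|_-$, its terminal value is at most $\theta$, and its forcing is $O(\theta|a_{t+1}^0|_+)$. Lemma A.3 gives $\sum_t\eta|\bar a_t-a_t^0|_+\lesssim\ell^2\theta\sqrt N$. Together with Lemma A.2(a) and (6), this yields
$$\sum_t\eta\|\bar k_t-k_t^0\|_P\lesssim\ell^2\theta\sqrt N\le c\sqrt{N_0}.$$
The first claim follows. For small $c$, it also follows that $h=\sum_t\eta\bar k_t$ satisfies $\|h\|_P\ge\sqrt{N_0}/2$.

Since $\psi(z)-yh(x)$ depends only on $x$, we get $s^2\ge\mathbb E\operatorname{Var}(\psi\mid x)\ge\sigma_0^2\|h\|_P^2$. The last claim follows from $|\bar r_t|\le2B$, $|\bar g_t|_-\le2\sqrt N$ and (6). ∎

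*Proof of Proposition 2.* Let $e_t=\|\bar f_t-f^*\|_P$. By Lemma A.1, $e_t$ is nonincreasing and at most one. Lemma A.2(c) gives $|\bar f_t|\le8\sqrt N$. Hence $B\le8\sqrt N$.

Now put $d_t=|\bar W_t-W^*|$ and $e_*=\|f(W^*;\cdot)-f^*\|_P$. The population gradient is $\int(\bar f_t-f^*)\bar g_t\,dP$, whose norm is at most $e_t$. By Taylor's formula, its inner product with $\bar W_t-W^*$ is at least $e_t^2-e_t(e_*+\varepsilon d_t^2/2)$. Therefore
$$d_{t+1}^2\le(1+\eta\varepsilon)d_t^2-\tfrac\eta2e_t^2+\eta e_*^2.$$
Iterating and using monotonicity gives $d_t^2+\frac12\eta te_t^2\le e^\theta(|W^*|^2+\tau e_*^2)$. Since $e_t\le1$ and $|\bar f_t|\le d_t+|W^*|$, both conditions in (3) follow. ∎

## B Proofs of Statistical Guarantees

We use two forms of Bernstein's inequality. Let $X_j$ be independent and centered, with norm at most $M$, and let $u\ge1$.

- If the $X_j$ lie in a Hilbert space and $\sum_j\mathbb E|X_j|^2\le v$, then $|\sum_jX_j|\lesssim\sqrt{vu}+Mu$ with probability at least $1-2e^{-u}$ [18].
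- If they are symmetric matrices with $\sum_j\mathbb EX_j^2\preceq V$ and $v=\|V\|_{\rm op}$, the same bound holds in operator norm with probability at least $1-8(\operatorname{tr}V/v)e^{-u}$ ([17]; [24, Chapter 7]).

### B.1 Stability of the Influence Function

**Proposition B.1.** *Fix $i$. Let $\nu=\frac1n\sum_{j\ne i}\delta_{z_j}$ and $\nu_\alpha=\nu+\frac\alpha n\delta_{z_i}$. Under the conditions of Theorem 1, every $\alpha\in[0,1]$ satisfies*
$$\mathbb E\big(\psi^{\nu_\alpha}(z_i)-\psi(z_i)\big)^2\le\rho_n^2s^2.$$

*Proof.* Write $\kappa=N/n$. Let $\chi=0$ for two-layer NNs and $\chi=1$ otherwise. We will repeatedly use $\ell^2\theta\sqrt N\le\sqrt{N_0}$. Since $\rho_n\le1$ and $C$ is large, both $\ell^4B\sqrt\kappa$ and $\ell^4\theta N/\sqrt n$ are small. In particular, $B\lesssim\sqrt N\le\sqrt n$.

**Step 1: a good event.** The matrices $\Sigma_\tau^{-1/2}\phi(x_j)\phi(x_j)^\top\Sigma_\tau^{-1/2}$ have norm at most $N$. For their centered versions we may take $V=nN(\Sigma\Sigma_\tau^{-1}+ww^\top)$, with $w$ any unit vector. Then $nN\le v\le2nN$ and $\operatorname{tr}V/v\le N+1$. Matrix Bernstein with $u=20\ell$ gives
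$$[\![\Sigma_\nu-\Sigma]\!]\lesssim\sqrt{\kappa\ell}.$$
Adding $z_i$ changes this by at most $\kappa$. Hence $\nu$ and all $\nu_\alpha$ are good.

For a deterministic vector-valued function $b$, independence gives
$$\mathbb E\Big|\int b\,d(\nu-P)\Big|^2\le\frac{\mathbb E|b|^2}n\tag{11}$$
in any Hilbert norm. Vector Bernstein with $u=20\ell$ bounds the same integral by a constant times $\ell\big((\mathbb E|b|^2/n)^{1/2}+\sup|b|/n\big)$. Using $\|\bar r_t\|_P\le1$, $|\bar r_t|\le2B$ and (3), we obtain for all $t<T$
$$\Big|\int\bar r_t\bar g_t\,d(\nu-P)\Big|_-\lesssim\ell\sqrt\kappa,\qquad\Big|\int\bar r_t(\bar g_t-\phi)\,d(\nu-P)\Big|_-\lesssim\frac{\ell\theta}{\sqrt n},\tag{12}$$
$$\Big|\int(\bar f_t-f^*)\phi\,d(\nu-P)\Big|_-\lesssim\ell B\sqrt\kappa\,\big((1+\eta t)^{-1/2}+N^{-1/2}\big).\tag{13}$$
Let $\mathcal G_0$ be the event on which these bounds and the matrix bound hold. It is independent of $z_i$. On $\mathcal G_0$, Lemma A.4 with $(\mu,\mu')=(P,\nu)$ gives
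$$D\lesssim\ell^2\sqrt\kappa.\tag{14}$$

**Step 2: the residual at $x_i$.** Let $v_j=(I-\eta\Sigma_\nu)^j\phi(x_i)$. These vectors depend only on the inputs. On $\mathcal G_0$, the matrices $\Sigma_\nu+\tau^{-1}I$ and $\Sigma_\tau$ agree up to a factor of two, so (5) gives
$$|v_j|_+\lesssim\min\Big\{\frac{\sqrt N}{1+\eta j},\ \frac1{\sqrt{1+\eta j}}\Big\},\qquad\sum_j\eta|v_j|_+\lesssim\ell\sqrt N.\tag{15}$$
Unrolling (10) around $\Sigma_\nu$ gives
$$\langle\phi(x_i),\Delta_t\rangle=-\sum_{j<t}\eta\Big\langle v_{t-1-j},\ (\tilde H_j-\Sigma_\nu)\Delta_j+\int\bar r_j\bar g_j\,d(\nu-P)\Big\rangle.$$
By Lemma A.2(d), the terms containing $\tilde H_j$ contribute $O(\ell\sqrt N\theta D)$. For the integral, split
$$\bar r_j\bar g_j=(f^*-y)\phi+(\bar f_j-f^*)\phi+\bar r_j(\bar g_j-\phi).$$

- The first part has zero integral under $P$. Given all inputs, its contribution is a sum of independent centered terms. Hoeffding's inequality and (15) bound it by $O(\sqrt{\ell/n}\cdot\ell\sqrt N)$, with failure probability at most $2e^{-20\ell}$ for each $t$.
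- For the second part, use (13). Pair $N^{-1/2}$ with the first bound in (15), and $(1+\eta j)^{-1/2}$ with the second. The latter convolution is at most $\sum_{j<t}((t-j)(j+1))^{-1/2}\lesssim1$. The total is $O(\ell^2B\sqrt\kappa)$.
- By (12), the third part contributes $O(\ell^2\theta\sqrt\kappa)$.

Finally, $r_t^\nu(z_i)-\bar r_t(z_i)$ differs from $\langle\phi(x_i),\Delta_t\rangle$ by at most $\theta D$. A union bound therefore gives an event $\mathcal G\subseteq\mathcal G_0$, of probability at least $1-e^{-10\ell}$, on which
$$\max_t|r_t^\nu(z_i)-\bar r_t(z_i)|\lesssim\ell^2B\sqrt\kappa+\frac{\ell^3\theta N}{\sqrt n},\qquad\max_t|r_t^\nu(z_i)|\lesssim B.\tag{16}$$

**Step 3: from $P$ to $\nu$.** For an event $\mathcal E$, write $\|Y\|_{\mathcal E}=(\mathbb E[Y^2\mathbf 1_{\mathcal E}])^{1/2}$. The population quantities are deterministic, so (11) gives
$$\|\xi_t\|_{\mathcal G_0}\lesssim\sqrt\kappa\,\|\bar k_t\|_P+\theta|\bar a_{t+1}|_+/\sqrt n.$$
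For two-layer NNs, (11) and (14) give $\|D_j\|_{\mathcal G_0}\lesssim\theta\ell^2\sqrt\kappa$ for each $j$. Then (9) gives $\|\omega_t\|_{\mathcal G_0}\lesssim\theta^2\ell^2\sqrt\kappa\,|\bar a_{t+1}|_+$. For other models we use the general bound on $\sum_t\eta\omega_t$.

Insert these estimates in (7), and use (6), (14) and Lemma A.5. Since $x_i$ is independent of $\nu$ and $\mathcal G_0$, Minkowski's inequality and the first bound in (8) yield
$$\Big\|\sum_t\eta|k_t^\nu(x_i)-\bar k_t(x_i)|\Big\|_{\mathcal G_0}\lesssim\ell^2\sqrt{\kappa N_0}+\chi\ell^2\theta\sqrt N.\tag{17}$$
In particular, $K=\sum_t\eta|k_t^\nu(x_i)|$ satisfies $\|K\|_{\mathcal G}\lesssim\ell\sqrt{N_0}$.

For any two runs,
$$\psi^{\mu'}-\psi^\mu=-\sum_t\eta\big[(r_t'-r_t)k_t+r_t'(k_t'-k_t)\big].\tag{18}$$
Combining (16)–(18) with Lemma A.5 gives
$$\|\psi^\nu(z_i)-\psi(z_i)\|_{\mathcal G}\lesssim\sqrt{N_0}\Big(\ell^3B\sqrt\kappa+\frac{\ell^4\theta N}{\sqrt n}\Big)+\chi\ell^2B\theta\sqrt N.\tag{19}$$

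**Step 4: from $\nu$ to $\nu_\alpha$.** On $\mathcal G$, apply Lemma A.4 again, now with $(\mu,\mu')=(\nu,\nu_\alpha)$. By (16),
$$D\lesssim\frac{\ell B\sqrt N}n,\qquad\xi_t\lesssim\frac{\sqrt N|k_t^\nu(x_i)|+B\theta|a_{t+1}^\nu|_+}n.$$
For two-layer NNs, also $D_j\lesssim\theta\ell B\sqrt N/n$. Thus (7) gives
$$\mathcal A\lesssim\ell\sqrt NK/n+\ell^3B\theta\kappa+\chi\ell^2\theta\sqrt N.$$
By Lemma A.2(c), the residuals change by $O(\ell B\kappa)$ and remain $O(B)$ at $z_i$. Equation (18) and the second bound in (8) now give
$$|\psi^{\nu_\alpha}(z_i)-\psi^\nu(z_i)|\lesssim\ell B\kappa K+\ell^3B^2\theta\kappa\sqrt N+\chi\ell^2B\theta N.$$
Using the bound on $K$ and the smallness of $\ell^4B\sqrt\kappa$, we conclude that
$$\|\psi^{\nu_\alpha}(z_i)-\psi^\nu(z_i)\|_{\mathcal G}\lesssim B\sqrt{\kappa N_0}+\chi\ell^2B\theta N.\tag{20}$$

**Step 5: conclusion.** By Lemma A.1, the complement of $\mathcal G$ contributes at most $12\tau^{3/2}e^{-5\ell}\lesssim\sqrt{\kappa N_0}$ to the $L^2$ norm. Adding (19) and (20), the total is at most a constant times
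$$\ell^4B\sqrt{N_0}\,\big(\sqrt\kappa+\theta N/\sqrt{n_*}\big).$$
Since $\sqrt{N_0}\le2s/\sigma_0$, this is at most $\rho_ns$ when $C$ is large. ∎

### B.2 Proofs of the Main Theorems

*Proof of Theorem 1.* Lemma A.5 gives the bound on $s$. The Efron–Stein inequality ([9]; [3, Theorem 3.1]) states that $\operatorname{Var}Y\le\sum_i\mathbb E(Y-Y_i)^2$ whenever $Y_i$ does not depend on $z_i$. Take
$$Y=F_S-\frac1n\sum_j\psi(z_j),\qquad Y_i=F(\nu)-\frac1n\sum_{j\ne i}\psi(z_j).$$
By (1),
$$Y-Y_i=\frac1n\int_0^1\big(\psi^{\nu_\alpha}(z_i)-\psi(z_i)\big)\,d\alpha.$$
Jensen's inequality and Proposition B.1 give $\mathbb E[\mathrm{Rem}_S^2]=\operatorname{Var}Y\le\rho_n^2s^2/n$. ∎

*Proof of Theorem 5.* Let $M=\sup|\psi-\mathbb E\psi|$ and $\gamma=\sqrt\Gamma\rho_n$. Lemma A.5 gives $M/(s\sqrt n)\lesssim\gamma$.

By the Wasserstein form of the Berry–Esseen theorem [5], the normalized i.i.d. sum in (2) is within $O(\mathbb E|\psi-\mathbb E\psi|^3/(s^3\sqrt n))=O(\gamma)$ of $Z$. The remainder adds at most $\rho_n$.

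For both choices of $\hat\psi_i$, Proposition B.1 and (1) give $\mathbb E(\hat\psi_i-\psi(z_i))^2\le\rho_n^2s^2$. Let $\tilde s$ be the empirical standard deviation of the $\psi(z_i)$. Standard deviation is a seminorm dominated by the root mean square, so $\mathbb E|\hat s-\tilde s|\le\rho_ns$. Moreover,
$$\mathbb E|\tilde s-s|\le\frac{\mathbb E|\tilde s^2-s^2|}s\le\frac M{\sqrt n}+\frac sn\lesssim\gamma s.$$
This proves the first claim.

For the second claim we may assume $\gamma\le1/4$. The Kolmogorov distance to $Z$ is $O(\sqrt{d_W})$ [5]. Markov's inequality gives $\Pr(|\hat s/s-1|>\sqrt\gamma)\lesssim\sqrt\gamma$. Finally, replacing $q$ by $q(1\pm\sqrt\gamma)$ changes $\Pr(|Z|\le q)$ by $O(\sqrt\gamma)$, uniformly in $q$. ∎

*Proof of Corollary 6.* The subsample $S_J$ is an i.i.d. sample of size $k$. Choose $\beta_i=\psi(z_i)/k$ and $\beta_0=\mathbb EF_{S_J}-\mathbb E\psi$. By Theorem 1, the left side is at most $\rho_k^2s^2/k$.

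The variance formula for sampling without replacement gives
$$\mathbb E_S\operatorname{Var}_J\Big(\sum_{i\in J}\beta_i\Big)=\Big(1-\frac kn\Big)\frac{s^2}k.$$
Conditional centering is a contraction in $L^2$. Hence
$$\big(\mathbb E_S\operatorname{Var}_JF_{S_J}\big)^{1/2}\ge\big(\sqrt{1-k/n}-\rho_k\big)\frac s{\sqrt k}\ge\frac s{2\sqrt k}.\qquad∎$$

## C Proof of the Lower Bound

*Proof of Theorem 7.* Take $f(W;x)=\langle W,x\rangle$ on $\mathbb R^3$ and $x_0=e_1$. The input has one of three types, with uniform signs:

| Type | Input | Probability | $f^*$ |
|---|---|---|---|
| 1 | $(e_1\pm e_3)/2$ | $1/\tau$ | $0$ |
| 2 | $(e_2\pm e_3)/2$ | $1/\tau$ | $0$ |
| 3 | $e_2/\sqrt\tau$ | $1-2/\tau$ | $b/(2\sqrt\tau)$ |

The label is $f^*(x)\pm1/2$ with an independent uniform sign. The matrix $\Sigma$ is diagonal with entries in $[1/(4\tau),5/(4\tau)]$, so $N\asymp N_0\asymp\tau$. Also $|\bar W_t|\le\tau|\mathbb E[yx]|\le b/2$, and thus $\|\bar f_t-f^*\|_P\le2b/\sqrt\tau$. Hence $B\le2b$.

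Let $n_1,n_2,n_3$ count the types. Put $\hat\Sigma=\Sigma_{P_n}$ and $G=\sum_{t<T}\eta(I-\eta\hat\Sigma)^t$. Write $F_S=F_1+F_2$, where
$$F_1=\mathbb E[F_S\mid x_1,\dots,x_n]=\frac{n_3}n\,\frac b{2\tau}\,G_{12}.$$
The noise part satisfies $\mathbb EF_2^2=\mathbb E[(G\hat\Sigma G)_{11}]/(4n)\le\tau/(4n)$.

Note that $\hat\Sigma_{12}=0$. Flipping the signs of all inputs of type 1 conjugates $\hat\Sigma$ by $\operatorname{diag}(-1,1,1)$, and so negates $F_1$. Flipping those of type 2 conjugates it by $\operatorname{diag}(1,-1,1)$, and also negates $F_1$. Any given $z_i$ is left fixed by one of these flips, so $\mathbb E[F_1\mid z_i]=0$. Thus $F_1$ is orthogonal to every additive statistic, as well as to $F_2$. Consequently,
$$\mathbb E(F_S-U)^2\ge\mathbb EF_1^2,\qquad\operatorname{Var}F_S\le\mathbb EF_1^2+\tau/n.\tag{21}$$

By Chebyshev's inequality, with probability at least $1/2$ both $n_1$ and $n_2$ lie in $[n/(2\tau),2n/\tau]$. On this event $n_3\ge n/2$, and the diagonal entries of $\hat\Sigma$ are at most $2/\tau$. After conjugation by a diagonal sign matrix, $I-\eta\hat\Sigma$ is entrywise nonnegative, with diagonal entries at least $1-2/T$. In its powers, keep only the paths $1\to3\to2$ with holding steps. Since $T\ge16$,
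$$|G_{12}|\ge\eta^3\binom T3\Big(1-\frac2T\Big)^T|\hat\Sigma_{13}\hat\Sigma_{23}|\gtrsim\tau^3|\hat\Sigma_{13}\hat\Sigma_{23}|.$$
Given the types, $\hat\Sigma_{13}$ and $\hat\Sigma_{23}$ are independent, with second moments $n_1/(16n^2)$ and $n_2/(16n^2)$. Therefore $\mathbb EF_1^2\gtrsim b^2\tau^2/n^2$. Substituting in (21) proves the theorem. ∎

## D Proof for Deep Neural Networks

As in Liu, Zhu and Belkin [16], we control the Hessian by the largest coordinate of the backpropagated vectors. In this section, constants depend on $H$.

*Proof of Proposition 4.* We first omit the factor $c_H$. Put $u^l=V^lh^{l-1}/\sqrt m$ and
$$q^H=o/\sqrt m,\qquad b^l=\sigma'(u^l)\odot q^l,\qquad q^{l-1}=(V^l)^\top b^l/\sqrt m.$$
The gradient in layer $l$ is $b^l(h^{l-1})^\top/\sqrt m$. On $|W|\le2\sqrt\tau\le\sqrt m$, we have $\|V^l\|_{\rm op}\le4\sqrt m$. By induction, $|h^l|\lesssim\sqrt m$ and $|b^l|,|q^l|\lesssim1$. The gradient is therefore bounded, and we choose $c_H$ to make it at most one.

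Let $\beta(W)=\sup_x\max_{1\le l\le H}\|q^l\|_\infty$, which is at least $m^{-1/2}$. A dot denotes the derivative along a unit direction in $W$. The forward recursion gives $|\dot u^l|,|\dot h^l|\lesssim1$. The backward recursion gives
$$\dot q^H=0,\qquad|\dot b^l|\lesssim\beta(W)+|\dot q^l|,\qquad|\dot q^{l-1}|\lesssim m^{-1/2}+|\dot b^l|.$$
Hence $\|\nabla^2f\|_{\rm op}\lesssim\beta(W)$.

Use the subscript $0$ for values at initialization. From
$$b^l-b_0^l=\big(\sigma'(u^l)-\sigma'(u_0^l)\big)\odot q_0^l+\sigma'(u^l)\odot(q^l-q_0^l),$$
the same induction gives $|q^l-q_0^l|\lesssim\beta(0)|W|$. Thus $\beta(W)\lesssim\sqrt\tau\beta(0)$.

For fixed $x$, each coordinate of $q_0^l$ equals $\langle o,v\rangle/\sqrt m$, where $|v|\lesssim1$ and $v$ is independent of $o$. Also, $q_0^l$ is $O(\sqrt m)$-Lipschitz in $x$. Apply Hoeffding's inequality with a union bound over coordinates, layers and a $1/m$-net of the unit ball of size at most $(3m)^d$. This gives $\beta(0)\lesssim\sqrt{d\log(m)/m}$ with probability at least $1-1/m$. ∎

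The operator norm bound for Gaussian matrices, quoted after Proposition 4, is standard [7].
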